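\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Reg}{\textup{Reg}}

\title{One Potential Is Enough: A Short Regret Analysis\\ of Federated Inverse Gap Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse gap weighting (IGW) turns a regression method into a contextual bandit algorithm. With their FedIGW design, Shi, Zhou, Yang and Shen brought this reduction to federated contextual bandits (FCB), and bounded the regret of asynchronous, heterogeneous agents by the excess risk of any federated learning (FL) protocol. Their proof, like the single-agent analyses before and after it, carries a two-sided comparison of true and estimated regrets from epoch to epoch. This work gives a one-page proof that carries a single number. The number measures how far the estimation error of any action exceeds half of its true gap, and it obeys a deterministic recursion that follows from one use of the AM--GM inequality. Averaging the recursion gives the full FedIGW guarantee, with the same dependence on the epoch schedule and an explicit constant. The argument also covers learning rates that decrease, which the original proof excludes, and an example shows that the price it charges for them is necessary.
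\end{abstract}

\section{Introduction}\label{sec:intro}
Federated contextual bandits (FCB) model agents that make sequential decisions locally and learn a reward model together. The FedIGW algorithm of \citet{shi2024} separates these two tasks. A federated learning (FL) protocol, e.g., FedAvg \citep{mcmahan2017}, fits the model, and each agent acts on it by inverse gap weighting (IGW) \citep{abe1999,foster2020}. The main result of that paper, Theorem~4.1, converts any excess risk bound for the protocol into a regret bound for the federation.

The proof of this result is much longer than the algorithm suggests. Following \citet{simchi2022}, it represents IGW as a distribution over all deterministic policies and bounds the error of evaluating each policy from off-policy data. It then shows, by two coupled inductions, that the true and estimated regrets of all policies control each other. Eight lemmas are involved, four of them imported.

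This work replaces those steps by one lemma about vectors in $\mathbb{R}^K$, where $K$ is the number of actions. At a fixed context, let $f^*$ be the true reward function, $\widehat f$ its current estimate, and $\Delta(a)$ the true gap of action $a$. We track only
\[
D=\max_a\big\{2|\widehat f(a)-f^*(a)|-\Delta(a)\big\}.
\]
This choice has three benefits.

$\bullet$ \textbf{One recursion in place of two inductions.} The comparison between true and estimated gaps, which is the long step in earlier proofs, follows in both directions from the definition of $D$. It remains to bound one number in terms of its previous value.

$\bullet$ \textbf{The full guarantee from first principles.} The agents may have different clocks, context distributions and action sets, and the excess risk need only be bounded in expectation. No outside result is invoked.

$\bullet$ \textbf{The cost of decreasing learning rates.} The original proof assumes that the learning rates never decrease. Our bound holds without this assumption and grows linearly with the largest factor by which they drop. This growth cannot be avoided.

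\textbf{Key related works.} The closest analysis is that of \citet{qin2026}, for a single-agent generalization of IGW. The idea of analyzing all epochs at one fixed context, which removes the distribution over policies, should be credited to them. Their argument retains an off-policy evaluation lemma and a two-sided regret comparison across epochs (their Appendix~B.4). The underlying mechanism, in which actions with small gaps are well explored and hence well estimated, goes back to \citet{agarwal2014} and \citet{simchi2022}, as does the use of AM--GM to exploit it. What this work adds is the potential built from $D$ and its recursion. Table~\ref{tab:comparison} compares the proofs, and Appendix~\ref{app:related} gives further references.

\begin{table}[htb]
\centering
\caption{Ingredients of regret analyses of IGW with offline regression.}
\label{tab:comparison}
\small
\begin{tabular}{p{0.19\linewidth}|p{0.25\linewidth}|p{0.23\linewidth}|p{0.19\linewidth}}
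\hline
 & \citet{simchi2022}; \citet{shi2024} & \citet{qin2026} & This work\\
\hline
Objects & Policies and distributions over them & Action distributions at one context & Actions at one context\\
\hline
Use of the squared error & Off-policy evaluation lemma & Off-policy evaluation lemma & One term is at most the sum\\
\hline
Carried across epochs & Two inequalities for each policy & Two inequalities for each distribution & One number\\
\hline
\end{tabular}
\end{table}

\section{Federated Contextual Bandits and FedIGW}\label{sec:FCB}
This section recalls the model and the algorithm of \citet{shi2024}, mostly in their notation.

\subsection{System Model}
\textbf{Agents.} There are $M$ agents, and agent $m$ has a set $\Ac_m$ of $K_m$ actions. At each of her steps, a context $x$ and a reward vector $r\in[0,1]^{\Ac_m}$ are drawn from an unknown distribution $\Dc_m$, independently across steps and agents. She sees $x$, plays an action $a$, and receives $r(a)$. The agents follow fixed but possibly different clocks: by global time $t$, agent $m$ has taken $t_m(t)$ steps.

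\begin{assumption}[Realizability]\label{asp:realizable}
A known class $\Fc$ contains a function $f^*$ with $f^*(x,a)=\Eb_{\Dc_m}[r(a)\mid x]$ for every agent $m$ and each of her contexts $x$ and actions $a$.
\end{assumption}

\textbf{Regret.} Let $\Delta_m(x,a):=\max_{a'\in\Ac_m}f^*(x,a')-f^*(x,a)\in[0,1]$ be the true gap. If agent $m$ sees $x_{m,s}$ and plays $a_{m,s}$ at her $s$-th step, the regret at global horizon $T$ is
\[
\Reg(T):=\Eb\Big[\sum_{m\in[M]}\sum_{s\le t_m(T)}\Delta_m(x_{m,s},a_{m,s})\Big].
\]

\subsection{The Algorithm}
Fixed global times $0=\tau^0<\tau^1<\cdots$ divide the run into epochs, and $L$ denotes the epoch containing $T$. In epoch $l$, agent $m$ takes $E^l_m:=t_m(\tau^l)-t_m(\tau^{l-1})\ge1$ steps. We write $E^l_{[M]}:=(E^l_m)_{m\in[M]}$.

\textbf{Acting: inverse gap weighting.} Epoch $l$ uses an estimate $\widehat f^l$ and a deterministic learning rate $\gamma^l$. At context $x$, agent $m$ finds an action $\widehat a\in\Ac_m$ maximizing $\widehat f^l(x,\cdot)$, with ties broken in a fixed order. She forms the estimated gaps $\widehat\Delta^l_m(x,a):=\widehat f^l(x,\widehat a)-\widehat f^l(x,a)$ and samples from
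\begin{equation}\label{eqn:igw}
p^l_m(a|x):=\frac{1}{K_m+\gamma^l\widehat\Delta^l_m(x,a)}\quad(a\ne\widehat a),
\qquad
p^l_m(\widehat a|x):=1-\sum_{a\ne\widehat a}p^l_m(a|x).
\end{equation}
The first estimate is $\widehat f^1=0$. Thus $p^1_m$ is uniform whatever $\gamma^1$ is, and we set $\gamma^1:=0$.

\textbf{Learning: any FL protocol.} When epoch $l$ ends, the protocol is run with fresh randomness on that epoch's data and returns $\widehat f^{l+1}$. The analysis uses only the following property of it, which corresponds to Definition~C.1 of \citet{shi2024}.

\begin{definition}[Excess Risk]\label{def:risk}
A number $\Ec(n_{[M]})>0$ is an excess risk bound for the sample sizes $n_{[M]}=(n_m)_{m\in[M]}$ if the following holds for all action kernels $p_1,\dots,p_M$. When each agent $m$ independently supplies $n_m$ i.i.d.\ samples $(x,a,r(a))$ with $(x,r)\sim\Dc_m$ and $a\sim p_m(\cdot|x)$, the output $\widehat f$ satisfies
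\[
\sum_{m\in[M]}n_m\,\Eb\Big[\sum_{a\in\Ac_m}p_m(a|x_m)\big(\widehat f(x_m,a)-f^*(x_m,a)\big)^2\Big]\le\Ec(n_{[M]})\sum_{m\in[M]}n_m .
\]
The expectation is over the data, the protocol, and a fresh context $x_m$ drawn from $\Dc_m$.
\end{definition}

\section{Theoretical Guarantees: Regret from a Single Potential}\label{sec:theory}
This section states the guarantee and the one lemma behind it. Both are proved in full in Appendix~\ref{app:general}.

\subsection{The General Guarantee}\label{subsec:general}
Let $N^l:=\sum_mE^l_m$ be the number of samples in epoch $l$, and let $\bar K^l:=\sum_mE^l_mK_m/N^l$ be the average number of actions. Let $\overline c$ and $\underline c$ be the largest and smallest values of $E^l_m/E^{l-1}_m$ over $m\in[M]$ and $2\le l\le L$, and put $c:=\overline c/\underline c\ge1$. We take $L\ge2$, since otherwise $\Reg(T)\le N^1$ trivially.

\begin{theorem}\label{thm:main}
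Suppose that, for a constant $b\ge1$, the learning rates satisfy
\begin{equation}\label{eqn:rate}
\frac1b\sqrt{\frac{\bar K^{l-1}}{\Ec(E^{l-1}_{[M]})}}\le\gamma^l\le b\sqrt{\frac{\bar K^{l-1}}{\Ec(E^{l-1}_{[M]})}},\qquad 2\le l\le L,
\end{equation}
and let $\rho:=\max\{c,\ \max_{2\le l\le L}\gamma^{l-1}/\gamma^l\}$. Then FedIGW has regret
\begin{equation}\label{eqn:main}
\Reg(T)\le N^1+12\,b^3\rho\,c^{3/2}\sum_{l=2}^L\sqrt{\bar K^l\,\Ec(E^{l-1}_{[M]})}\;N^l .
\end{equation}
In particular, if the learning rates are non-decreasing, then $\rho=c$ and
\begin{equation}\label{eqn:original}
\Reg(T)=O\Big(N^1+\sum_{l=2}^Lc^{5/2}\sqrt{\bar K^l\,\Ec(E^{l-1}_{[M]})}\;N^l\Big).
\end{equation}
\end{theorem}

Eqn.~\eqref{eqn:original} is Theorem~4.1 of \citet{shi2024}. That theorem specifies $\gamma^l$ up to its order, which Eqn.~\eqref{eqn:rate} makes precise, and its proof takes $b=1$. The condition $\gamma^{l-1}\le\gamma^l$ is absent from its statement but is explicitly assumed in its proof (Lemma~C.4, step~(f)). Proposition~\ref{prop:tight} shows that Eqn.~\eqref{eqn:original} can fail if the condition is simply dropped.

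To describe the proof, fix an agent $m$ and a context $x$, and omit both from the notation. With $e^l(a):=\widehat f^l(a)-f^*(a)$, define
\[
D^l:=\max_a\big\{2|e^l(a)|-\Delta(a)\big\},\qquad
\Phi^l:=K+\gamma^lD^l,\qquad
\varepsilon^l:=\sum_ap^{l-1}(a)\,e^l(a)^2\quad(l\ge2).
\]
Here $\Phi^l$ is the potential and $\varepsilon^l$ is the error that the FL protocol controls on average. An optimal action has gap zero, so $D^l\ge0$ and $\Phi^l>0$.

\begin{lemma}[Potential]\label{lem:potential}
For every realization of the estimates and every $2\le l\le L$,
\begin{align}
\sum_ap^l(a)\Delta(a)&\le\frac{2\Phi^l}{\gamma^l},\label{eqn:regret}\\
\Phi^l&\le K+\frac{\Phi^{l-1}}{2\rho}+2\rho(\gamma^l)^2\varepsilon^l.\label{eqn:recursion}
\end{align}
\end{lemma}

The first inequality says that the potential pays for the regret. The second says that it contracts, up to the new regression error. Both are linear in $\Phi$ and $\varepsilon$, so they can be averaged over contexts, histories and agents. That averaging is the rest of the proof.

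\subsection{Discussions on the Learning Rates}\label{subsec:rates}
In the usual situation, the factor $\rho$ costs nothing.

\begin{remark}[Improving Risk Bounds]
Let $b=1$ and let $\Ec(E^l_{[M]})$ be non-increasing in $l$. Consecutive values of $\bar K^l$ differ by a factor of at most $c$ (see Eqn.~\eqref{eqn:weights}), so $(\gamma^{l-1}/\gamma^l)^2\le\bar K^{l-2}/\bar K^{l-1}\le c$ for $l\ge3$. Hence $\rho=c$ and Eqn.~\eqref{eqn:original} holds, even if the learning rates sometimes decrease. For example, take synchronous agents with $K$ actions each, $\tau^l=2^l$, and $\Ec(n_{[M]})=C/\sum_mn_m$. Then $c\le2$, and the regret is $O(M+\sqrt{CKMT})$.
\end{remark}

For an arbitrary protocol, however, a nearly greedy epoch can leave the next estimate badly wrong on an action that was never tried.

\begin{proposition}[Necessity of the Factor $\rho$]\label{prop:tight}
For each integer $n\ge1$, there are an instance, an epoch schedule and a protocol with $b=1$, $c\le4$ and $\rho=\Theta(\sqrt n)$ such that
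\[
\Reg(T)\ge\frac{n^2}{8}
\qquad\text{and}\qquad
N^1+\sum_{l=2}^L\sqrt{\bar K^l\,\Ec(E^{l-1}_{[M]})}\;N^l=O(n^{3/2}).
\]
\end{proposition}

Thus Eqn.~\eqref{eqn:main} is tight up to a constant on these instances. The construction is in Appendix~\ref{app:tight} and plays no part in the proof of Theorem~\ref{thm:main}.

\section{Extensions: What the Proof Does Not Use}\label{sec:extensions}
\textbf{A common model.} Lemma~\ref{lem:potential} concerns one agent at a time. Theorem~\ref{thm:main} therefore holds, with the same proof, when each agent has her own mean reward $f^*_m$ and her own estimate $\widehat f^l_m$, and these are used in Definition~\ref{def:risk}. This includes the personalized setting in Section~6.1 of \citet{shi2024}.

\textbf{Bounded estimates.} The lemma holds for arbitrary real vectors $\widehat f^l$. The output of the protocol may thus be unbounded or lie outside $\Fc$, as can happen when noise is added for privacy.

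\section{Conclusions}
This work derived the regret guarantee of FedIGW from one deterministic recursion at a fixed context. The federation enters only when the recursion is averaged, through the change in the agents' weights between epochs. We have not tried to optimize the resulting power of $c$, and it would be interesting to know the best one.

\appendix

\section{Further Related Works}\label{app:related}
$\bullet$ \textbf{Analyses over policies.} The two-sided induction of \citet{agarwal2014} was adapted to IGW by \citet{simchi2022} and recurs in later work, e.g., \citet{krishnamurthy2020} and \citet{carranza2022}. These papers argue on a high-probability event, where the comparison holds for all policies at once. \citet{shi2024} instead state it in expectation for fixed policies, and then apply it to policies that depend on the history (Lemmas~C.4 and~C.5). That step needs further justification. It does not arise here, because $D^l$ maximizes over actions before any expectation is taken. Federated use of IGW is also studied, mainly empirically, by \citet{agarwal2023}.

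$\bullet$ \textbf{Analyses at a fixed context.} \citet{foster2020} analyze IGW through a short per-round inequality. It involves the error of an estimate under the distribution induced by that same estimate, which an online regression oracle controls and Definition~\ref{def:risk} does not. The framework of \citet{qin2026} uses offline regression and also covers large structured action spaces, which we do not consider. \citet{attias2026} argue deterministically at each context for a different algorithm, based on exponential updates.

$\bullet$ \textbf{Penalized maxima.} Maximizing an error minus a multiple of the suboptimality is a familiar localization device in statistical learning, e.g., in \citet{liang2015}. A maximum of coverage minus estimated regret appears in the exploration objective of \citet{qin2026}. The quantity $D^l$ has a similar form, but uses the realized error and the true gap.

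\section{Proofs for Section~\ref{subsec:general}}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:potential}}
We use two standard properties of IGW, both immediate from Eqn.~\eqref{eqn:igw}. For all $l\ge1$ and all $a$,
\begin{equation}\label{eqn:two}
\gamma^l\,p^l(a)\,\widehat\Delta^l(a)\le1,\qquad \frac1{p^l(a)}\le K+\gamma^l\widehat\Delta^l(a).
\end{equation}
For $a=\widehat a$, the second holds because every other action has probability at most $1/K$.

\textbf{Comparing the gaps.} By the definition of $D^l$, every action has $|e^l(a)|\le(\Delta(a)+D^l)/2$. Hence $\widehat f^l(a)-\max f^*=e^l(a)-\Delta(a)$ is at most $D^l/2$ for all $a$, and at least $-D^l/2$ for an optimal $a$. So $|\max\widehat f^l-\max f^*|\le D^l/2$, and for all $l\ge1$,
\begin{equation}\label{eqn:gaps}
|\widehat\Delta^l(a)-\Delta(a)|\le|\max\widehat f^l-\max f^*|+|e^l(a)|\le\tfrac12\Delta(a)+D^l .
\end{equation}

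\textbf{The regret.} Eqn.~\eqref{eqn:gaps} gives $\Delta(a)\le2\widehat\Delta^l(a)+2D^l$. Averaging over $p^l$ and using Eqn.~\eqref{eqn:two} gives $\sum_ap^l(a)\Delta(a)\le2K/\gamma^l+2D^l$, which is Eqn.~\eqref{eqn:regret}.

\textbf{The recursion.} Eqn.~\eqref{eqn:gaps} also gives $\widehat\Delta^{l-1}(a)\le2\Delta(a)+D^{l-1}$. With Eqn.~\eqref{eqn:two} and $\gamma^{l-1}\le\rho\gamma^l$, this yields $1/p^{l-1}(a)\le\Phi^{l-1}+2\rho\gamma^l\Delta(a)$. By the AM--GM inequality,
\[
2\gamma^l|e^l(a)|\le\frac1{2\rho\,p^{l-1}(a)}+2\rho(\gamma^l)^2p^{l-1}(a)\,e^l(a)^2
\le\frac{\Phi^{l-1}}{2\rho}+\gamma^l\Delta(a)+2\rho(\gamma^l)^2\varepsilon^l .
\]
Subtracting $\gamma^l\Delta(a)$, maximizing over $a$ and adding $K$ gives Eqn.~\eqref{eqn:recursion}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For each agent $m$, draw one context $x_m$ from $\Dc_m$, independently of the whole run. Let $\Phi^l_m$ and $\varepsilon^l_m$ be her potential and error at $x_m$, and define
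\[
w^l_m:=\frac{E^l_m}{\bar K^lN^l},\qquad S^l:=\sum_mw^l_m\,\Eb[\Phi^l_m].
\]
Then $\sum_mw^l_mK_m=1$, and $S^1=1$ since $\gamma^1=0$. From epoch $l-1$ to epoch $l$, each of $E^l_m$, $N^l$ and $\bar K^lN^l=\sum_mE^l_mK_m$ changes by a factor in $[\underline c,\overline c]$. Therefore
\begin{equation}\label{eqn:weights}
w^l_m\le c\,w^{l-1}_m,\qquad 1/c\le\bar K^l/\bar K^{l-1}\le c .
\end{equation}

\textbf{The average potential stays bounded.} Let $l\ge2$. Given the history up to the computation of $\widehat f^{l-1}$, the data of epoch $l-1$ are distributed as in Definition~\ref{def:risk} with kernels $p^{l-1}_m$. Taking the expectation over that history and using Eqn.~\eqref{eqn:rate},
\[
\sum_mw^{l-1}_m\,\Eb[\varepsilon^l_m]\le\frac{\Ec(E^{l-1}_{[M]})}{\bar K^{l-1}}\le\frac{b^2}{(\gamma^l)^2}.
\]
Now take expectations in Eqn.~\eqref{eqn:recursion} and sum with weights $w^l_m$. The last two terms are non-negative, so in them we may replace $w^l_m$ by $c\,w^{l-1}_m$. As $\rho\ge c\ge1$ and $b\ge1$,
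\[
S^l\le1+\frac{c}{2\rho}S^{l-1}+2b^2c\rho\le\tfrac12S^{l-1}+3b^2c\rho .
\]
Starting from $S^1=1$, this gives $S^l\le6b^2c\rho$ for all $l\le L$.

\textbf{Summing the regret.} Epoch~1 contributes at most $N^1$. In epoch $l\ge2$, agent $m$ takes at most $E^l_m$ steps by time $T$, and her contexts are independent of $\widehat f^l$ and distributed as $x_m$. By Eqn.~\eqref{eqn:regret}, and then Eqns.~\eqref{eqn:rate} and~\eqref{eqn:weights}, this epoch contributes at most
\[
\frac2{\gamma^l}\sum_mE^l_m\,\Eb[\Phi^l_m]
=\frac{2S^l\bar K^lN^l}{\gamma^l}
\le12b^3c\rho\,\bar K^lN^l\sqrt{\frac{\Ec(E^{l-1}_{[M]})}{\bar K^{l-1}}}
\le12b^3\rho\,c^{3/2}\sqrt{\bar K^l\,\Ec(E^{l-1}_{[M]})}\;N^l .
\]
Summing over $l$ proves Eqn.~\eqref{eqn:main}, and Eqn.~\eqref{eqn:original} is the case $\rho=c$.\qed

\section{Proofs for Section~\ref{subsec:rates}}\label{app:tight}
\begin{proof}[Proof of Proposition~\ref{prop:tight}]
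Take one agent, one context and two actions, with deterministic rewards given by $f^*$. Let $\Fc=\{f^*,g,h\}$, where
\[
f^*=\big(\tfrac12,\,0\big),\qquad g=\big(\tfrac12,\,1\big),\qquad h=\big(\tfrac12+\tfrac1{3n},\,\tfrac1{3n}\big).
\]
Run $L=2n+1$ complete epochs, the odd ones of length $n+1$ and the even ones of length $n$. Then $c=(1+1/n)^2\le4$.

The protocol is artificial, but Definition~\ref{def:risk} allows it. On $n+1$ samples it returns $h$. On $n$ samples it returns $g$ if action~2 is absent from the data, and $f^*$ otherwise. Writing $q$ for the probability of action~2, its exact worst-case risks are
\[
\Ec(n+1)=\frac1{9n^2},\qquad
\Ec(n)=\max_{q\in[0,1]}q(1-q)^n=\frac1{n+1}\Big(\frac n{n+1}\Big)^n=\Theta(1/n).
\]
Both are at most $1/n$, which gives the $O(n^{3/2})$ estimate. With $b=1$, the learning rate is $3\sqrt2\,n$ in even epochs and $\Theta(\sqrt n)$ in odd epochs $l\ge3$. Hence $\rho=\Theta(\sqrt n)$.

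An even epoch uses $h$, so each of its $n$ steps plays action~2 with probability $1/(2+3n/\sqrt2)\le1/(2n)$. With probability at least $1/2$, action~2 is never played in it, and the next epoch uses $g$. Under $g$, action~2 is greedy, so it is played with probability at least $1/2$ and loses $1/2$ each time. Each of the $n$ odd epochs $l\ge3$ therefore has expected regret at least $(n+1)/8$, and $\Reg(T)\ge n^2/8$.
\end{proof}

\end{document}
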